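# The Label Value of Random Query Pools in Noisy Affine Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many labels adaptive selection from a random pool saves in testing a noisy binary affine rule against fair labels. Let $r$ be the parameter dimension, $0<\eta<1/2$ a fixed noise rate, and $q$ the number of uniform pool points. For $r^A\le q\le 2^{ar/\log r}$, with constants depending on $\eta$, the best adaptive test with $n$ labels matches the best passive test with $n+\Theta(\log q)$ labels, up to $O(1/r)$ in advantage. When $q\ge r^2$ and $\log q=o(\sqrt r)$, the two tests have the same Gaussian power curve. For these pools, fixed and adaptive acquisition also have the same asymptotic Bayes risk in the two-region model of Anonymous (2027), at every budget up to $q$, including the critical windows. The proof controls a conditional likelihood ratio for every query set and every outcome until $O(\log q)$ bits from capacity. The same method gives the first-order testing threshold for every orthogonal family of Boolean rules, in the corresponding range of pool sizes. Computation is unrestricted throughout.

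## 1 Introduction

Consider a learner that holds $q$ random unlabeled points and must decide whether their labels follow a noisy affine rule. It may inspect every point and choose each query after seeing the previous answer. We ask how many labels this freedom saves.

A pool offers two evident resources. The first is parity checks: sets of about $r/\log q$ points whose clean labels have a known product. Without noise, these reduce the cost of testing on a polynomial pool by a factor of order $\log r$ (Alon et al., 2016). The second is subspaces. By querying only points whose first $j$ coordinates vanish, the learner removes $j$ unknowns, and a large pool permits $j$ of order $\log q$.

Under fixed noise, passive testing needs about $cr$ labels, where $c$ is the reciprocal of channel capacity. Anonymous (2027) shows that adaptive testing on a pool of size $r^2$ needs between $(1-o(1))r$ and $(c+o(1))r$ labels. That leaves open a possible saving of order $r$.

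Theorem 1 shows that the saving is $\Theta(\log q)$ labels, for pools from a large power of $r$ up to size $2^{ar/\log r}$. Within constant factors, no use of pool geometry saves more than restricting to a subspace. For $\log q=o(\sqrt r)$, this is less than the width of the passive transition. We therefore obtain exact limiting power and exact limiting prediction risk inside the critical windows. Theorem 4 extends the first-order conclusion to all orthogonal families.

The converse must cover about $q^n$ query sequences. A direct union bound fails, because a fixed sequence already contains a short check with probability at least $2^{-r}$. We instead expand the likelihood ratio backward, one query at a time, and show that few terms are large. Near capacity, this requires more than pairwise independence. We prove that the remaining candidate rules have almost no short linear relations. A fresh point is then exponentially unlikely to split them unevenly, even when only polynomially many candidates remain.

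## 2 Related Work

Balcan et al. (2012) introduced active property testing and the method of proving lower bounds by controlling all query sets and outcomes. For noiseless linear functions, Alon et al. (2016) obtain $\Theta(r/\log r)$ active labels and $r+\Theta(1)$ passive labels. The closest work is Anonymous (2027), whose model we use. It bounds the noisy verification ratio by $1\le a_\star(\eta)\le c$. It determines the adaptive random-pool risk for budget ratios $c<\lambda<c+1$, and gives intervals at $\lambda=c$ and for $c+1\le\lambda\le2c$.

Passive indistinguishability is a form of channel resolvability (Han & Verdú, 1993), and its Gaussian correction is governed by channel dispersion (Polyanskiy et al., 2010; Watanabe & Hayashi, 2014). For independent codewords, failure is doubly exponentially unlikely, which allows a union bound over observed subsets (Goldfeld et al., 2016). Linear codes lack that concentration. Dhar & Dvir (2022) prove pointwise uniformity for a single random linear hash. We need it simultaneously for every code obtained by selecting pool points.

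Lemmas 3 and 4 adapt an idea of Guruswami et al. (2011): the span of random points of a Hamming ball contains few further points of the ball. Lemma 1 follows the contraction method of Karger (1993), and is a nonlinear counterpart of the dependency-support bound in Anonymous (2027).

## 3 Model, Access, and Evidence

### 3.1 Testing and Prediction

Logarithms are binary and labels are signs. The noise rate $0<\eta<1/2$ is fixed, all constants may depend on it, and the dimension is sufficiently large. With $h_2$ the binary entropy and $\Phi$ the normal distribution function, put

$$C=1-h_2(\eta),\quad c=\frac1C,\quad V=\eta(1-\eta)\log^2\frac{1-\eta}{\eta},\quad \psi(n)=\Phi\Big(\frac{nC-r}{\sqrt{crV}}\Big).$$

Let $d=r-1$. The pool consists of $q$ independent uniform points of $\mathbb F_2^d$. Under the affine law, $\theta=(\beta,u)$ is uniform on $\mathbb F_2^r$, and each label is $f_\theta(x)=(-1)^{\beta+u^\top x}$, flipped independently with probability $\eta$. Under the reference law, all labels are independent and fair.

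A policy sees the pool and adaptively queries $n$ distinct entries. Let $\mathrm{Adv}(n,q)$ be the largest total variation distance between the two laws of its pool and transcript. The passive advantage is $\mathrm{Adv}_0(n)=\mathrm{Adv}(n,n)$. Sampling the pool without replacement changes probabilities by at most $q^22^{-d}$, which is negligible here.

In the two-region model, each region is a copy of $\mathbb F_2^d$ with its own random pool. One region is affine and the other is fair. Public evidence $W$ gives probability $p=p(W)$ that region one is affine. A policy acquires $b$ labels in total and predicts every label of both regions under Brier loss. We write $R^*_{\rm fix}$, $R^*_2$, and $R^*_{\rm ad}$ for the optimal fixed, two-batch, and adaptive risks. Knowing the region and rule reduces risk from $1/4$ by $g=(1-2\eta)^2/8$.

### 3.2 Conditional Likelihoods

Near capacity, the ordinary likelihood ratio is exponentially large at noiseless outcomes. To obtain a pointwise bound, we condition on an error count.

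For $0<\epsilon<2\eta$, define $\eta'$ by $(1-2\eta')(1-\epsilon)=1-2\eta$. The noise on successive queries is a product of independent *primary* flips of rate $\eta'$ and *secondary* flips of rate $\epsilon/2$. Condition on exactly $w$ primary flips among $n$ queries. Let $\phi$ be the resulting noise density relative to the uniform law on $\{\pm1\}^n$. It is symmetric in its coordinates.

Selection probabilities cancel between the two laws. A transcript with points $Q=(x_1,\dots,x_n)$ and labels $y$ therefore has conditional likelihood ratio

$$L(Q,y)=\mathbb E_\theta\,\phi\big(y_1f_\theta(x_1),\dots,y_nf_\theta(x_n)\big).\tag{1}$$

Suppose $\eta n/2\le w\le n/2$, and put $\varrho=1-\eta/2$. The marginal density $\phi_m$ on $m$ coordinates and the Fourier coefficients of $\phi$ satisfy

$$\phi_m\le\min\Big\{2^n\Big/\tbinom nw,\ (n+1)(2-\eta)^m\Big\},\tag{2}$$

$$|\widehat\phi(S)|\le(1-\epsilon)^{|S|}\ \text{ for all }S,\qquad |\widehat\phi(S)|\le(n+1)\varrho^{|S|}\ \text{ for }|S|\le n/2.\tag{3}$$

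Indeed, the primary flips are independent flips of rate $w/n$, conditioned on an event of probability at least $1/(n+1)$. Convolution and marginalization do not increase a maximum density, which gives (2). The secondary flips give the first bound in (3). For the second, pair the elements of $S$ with distinct elements outside $S$. Swapping the first pair with unequal primary signs reverses the character. The remaining vectors, with all pairs equal, have probability at most $(n+1)\varrho^{|S|}$.

## 4 Pool Size and Optimal Risk

**Theorem 1 (Label value of a random pool).** *There are constants $a,A>0$ such that, for $r^2\le q\le2^{ar/\log r}$ and every $n\le q$,*

$$\mathrm{Adv}(n,q)\le \mathrm{Adv}_0\big(n+\lceil A\log q\rceil\big)+O(1/r).$$

*If also $q\ge r^A$, then a fixed design gives*

$$\mathrm{Adv}(n,q)\ge \mathrm{Adv}_0\big(n+\lfloor\tfrac16\log q\rfloor\big)-O(1/r).$$

*If $q\ge r^2$ and $\log q=o(\sqrt r)$, both $\mathrm{Adv}(n,q)$ and $\mathrm{Adv}_0(n)$ equal $\psi(n)+o(1)$, uniformly in $n\le q$.*

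In particular, $a_\star(\eta)=c$. The upper limit on $q$ is optimal apart from the constant $a$ (Appendix D). The converse follows from a pointwise statement that does not refer to a policy.

**Theorem 2 (Uniform evidence up to capacity).** *There are constants $a,A_0,A_1>0$ with the following property. Let $r^2\le q\le2^{ar/\log r}$ and $\epsilon=A_1(\log q)/r$. Call $(n,w)$ admissible if*

$$r\le n\le2cr,\qquad \eta n/2\le w\le n/2,\qquad n-\log\tbinom nw\le r-A_0\log q.$$

*With probability $1-2^{-\Omega(r)}$ over the pool,*

$$|L(Q,y)-1|\le1/r$$

*for every admissible pair, every sequence $Q$ of $n$ distinct pool entries, and every $y$.*

**Theorem 3 (Optimal risk at every budget).** *In the two-region model, let $q\ge r^2$ and $\log q=o(\sqrt r)$. For every sequence of budgets $b\le q$, each of $R^*_{\rm fix}$, $R^*_2$, and $R^*_{\rm ad}$ equals*

$$\frac14-g\,\mathbb E\max_{n_1+n_2=b}\big[p\,\psi(n_1)+(1-p)\,\psi(n_2)\big]+o(1).$$

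Table 1 specializes this formula to $b=\lfloor\lambda r\rfloor$. It uses $\psi(n_1)+\psi(n_2)\le1$ for $n_1+n_2\le2cr$.

| Budget ratio | Anonymous (2027) | Theorem 3 |
|---|---|---|
| $\lambda=c$ | $[1/4-g/2,\ 1/4-g\alpha/2]$ | $1/4-g\alpha/2$ |
| $c<\lambda<c+1$ | $1/4-g\alpha$ | $1/4-g\alpha$ |
| $c+1\le\lambda\le2c$ | $[1/4-g,\ 1/4-g\alpha]$ | $1/4-g\alpha$ |

Table 1: Limiting adaptive risk on random pools of size $r^2$, with $\alpha=\mathbb E\max(p,1-p)$.

At first order, no algebraic structure is needed. Let $\theta$ follow a prior on a finite family of rules $f_\theta:\mathcal X\to\{\pm1\}$, and draw the pool from a law $\mathcal D$. Assume that

$$\mathbb E_{x\sim\mathcal D}\big(\mathbb E_\theta[G(\theta)f_\theta(x)]\big)^2\le2^{-k}\,\mathbb E_\theta G(\theta)^2\qquad\text{for every real function }G.\tag{4}$$

The uniform prior on any $2^k$ pairwise orthogonal rules satisfies (4) with equality. Examples include any set of distinct parities under the uniform law, such as those of a given sparsity.

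**Theorem 4 (Orthogonal families).** *For each $0<\xi\le1/2$ there is $a=a(\eta,\xi)>0$ such that the following holds as $k\to\infty$. Under (4), if $k^2\le q\le2^{ak/\log k}$, every adaptive test with at most $(1-\xi)ck$ labels has advantage $o(1)$. If the family has at most $2^{(1+o(1))k}$ members, then $\lceil(1+\xi)ck\rceil$ passive labels give advantage $1-o(1)$.*

Section 5 proves Theorem 2. Appendices A to C prove the other three theorems.

## 5 Checks, Candidate Rules, and Uniform Evidence

The first two lemmas apply to any family satisfying (4). Throughout, $k/3\le n\le3ck$ and $\eta n/2\le w\le n/2$.

### 5.1 Short Checks

Choose $0<\gamma_0\le1/6$ so that a set of size at most $3ck$ has at most $2^{k/8}$ subsets of size at most $\gamma_0k$. A nonempty set $S$ of pool entries is a *check* if

$$|S|\le\gamma_0k\qquad\text{and}\qquad\Big|\mathbb E_\theta\prod_{i\in S}f_\theta(x_i)\Big|>2^{-k/4}.$$

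**Lemma 1 (Total weight of checks).** *There is $a>0$ such that, for $q\le2^{ak/\log k}$, with probability $1-2^{-\Omega(k)}$ every set $Q$ of $n\le3ck$ entries satisfies*

$$(n+1)\sum_{\text{checks }S\subseteq Q}\varrho^{|S|}\le k^{-2}.$$

*Proof.* Call $S_1,\dots,S_j$ a *chain* if each set has an element outside the union of its predecessors. Expose the points set by set, with such an element last. By (4) and Markov's inequality, a given chain consists of checks with probability at most $2^{-jk/2}$.

Put $\kappa=k/(8\log q)$. There are at most $3ck\,q^{j\kappa}2^{jk/8}$ candidate chains whose union has size at most $\min(j\kappa,3ck)$. Summing over $j$ shows that, with probability $1-2^{-\Omega(k)}$, none consists of checks. Work on this event.

For $U\subseteq Q$, let $J(U)$ be the greatest length of a chain of checks in $U$. At least $\kappa J(U)$ elements of $U$ belong to checks in $U$. Deleting any such element lowers $J$, since a check containing it extends every remaining chain. The checks in $U$, together with the empty set, cannot shatter more than $J(U)$ elements: sets with distinct singleton traces form a chain. By the Sauer–Shelah lemma, this family has at most $(n+1)^{J(U)}$ members.

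Now delete each element of $Q$ at an independent exponential time of rate one. Let $U_t$ be the surviving set, and stop at $t_*=\ln(1/\varrho)$. Put $z_t=1+ne^{-\kappa(t_*-t)}$, so that $z_t'=\kappa(z_t-1)$. Since $J(U_t)$ decreases at rate at least $\kappa J(U_t)$, the process $z_t^{J(U_t)}$ is a supermartingale. Each check $S$ survives with probability $\varrho^{|S|}$, so

$$1+\sum_S\varrho^{|S|}\le\mathbb E(n+1)^{J(U_{t_*})}\le(1+n\varrho^\kappa)^n.$$

As $\kappa\ge(\log k)/(8a)$, a small $a$ gives the claim. □

### 5.2 A Pruned Expansion of the Likelihood

Fix $Q$ and $y$, and write $e_i(\theta)=y_if_\theta(x_i)$. For $0\le m\le n$ and a set of positions $S\subseteq(m,n]$, define

$$\phi_{m,S}(e_1,\dots,e_m)=\mathbb E_{e_{m+1},\dots,e_n}\Big[\phi(e)\prod_{i\in S}e_i\Big],$$

$$t_m(S)=\mathbb E_\theta\Big[\phi_{m,S}\big(e_1(\theta),\dots,e_m(\theta)\big)\prod_{i\in S}e_i(\theta)\Big].$$

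The first expectation is uniform. The function $\phi_{m,S}$ is symmetric, and $|\phi_{m,S}|\le\phi_{m,\varnothing}=\phi_m$. Expanding in coordinate $m$ gives

$$t_n(\varnothing)=L(Q,y),\qquad t_m(S)=t_{m-1}(S)+t_{m-1}(S\cup\{m\}),\qquad t_0(\varnothing)=1.\tag{5}$$

**Lemma 2 (Pruning).** *Fix $m_0\le n$, a threshold $\tau>0$, and an integer $\ell\ge1$. Suppose that, whenever $0\le m<m'\le\min(m+\ell,m_0)$ and $S'\subseteq(m',n]$, at most $M_0$ sets $R\subseteq(m,m']$ satisfy $|t_m(R\cup S')|>\tau$. Put $M=(M_0+1)^{\lceil n/\ell\rceil}$. On the event of Lemma 1,*

$$|t_{m_0}(\varnothing)-1|\le M\big[2n\tau+2^{-k/4}+(1-\epsilon)^{\gamma_0k}\big]+k^{-2}.\tag{6}$$

*Proof.* Apply (5) repeatedly, starting from $t_{m_0}(\varnothing)$. Discard any term whose set is nonempty and whose absolute value is at most $\tau$. A retained term has at most $M_0+1$ retained descendants at each of the next $\ell$ levels. Every level therefore retains at most $M$ terms, and the discarded terms total at most $2nM\tau$ in absolute value.

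At level zero,

$$|t_0(S)|=|\widehat\phi(S)|\,\Big|\mathbb E_\theta\prod_{i\in S}f_\theta(x_i)\Big|.$$

The empty set contributes one. By (3), each set larger than $\gamma_0k$ contributes at most $(1-\epsilon)^{\gamma_0k}$. Each smaller nonempty set that is not a check contributes at most $2^{-k/4}$. The checks together contribute at most $k^{-2}$, by (3) and Lemma 1. □

### 5.3 Linear Relations among Candidate Rules

Let $X$ be a set of nonzero vectors in a finite binary vector space. A *flag* in $X$ is a linearly independent sequence $v_1,v_2,\dots$ of its elements. Step $i$ is a *closing* if

$$\operatorname{span}(v_1,\dots,v_i)\setminus\operatorname{span}(v_1,\dots,v_{i-1})$$

contains an element of $X$ other than $v_i$.

**Lemma 3 (Few closings).** *Suppose every flag in $X$ of length at most $D$ has fewer than $J$ closings.*

*(a) Every subspace of dimension at most $D$ contains at most $3^JD$ elements of $X$.*

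*(b) If $sJ\le D$, there is a subspace $F$ of dimension at most $D$ such that any set of at most $s$ elements of $X\setminus F$ is independent modulo $F$.*

*Proof.* For (a), let $Y$ be the intersection of $X$ with a subspace, and let $\rho\le D$ be its rank. We show by induction that $Y$ has a spanning flag with some number $j$ of closings such that $|Y|\le3^j\rho$. This is immediate for $\rho\le1$.

For $\rho\ge2$, averaging gives a hyperplane of $\operatorname{span}Y$ containing at least a third of $Y$. Let $Y'$ be this intersection, of rank $\rho'<\rho$, and extend its flag to a spanning flag of $Y$. If no new step is a closing, then $|Y|=|Y'|+\rho-\rho'$. Otherwise the number of closings increases, and $|Y|\le3|Y'|$. Either case completes the induction.

For (b), start with an empty flag, and let $F$ denote its span. If the conclusion fails, take a minimal set of $i\le s$ elements of $X\setminus F$ that is dependent modulo $F$. Append $i-1$ of them to the flag. The omitted element makes the last step a closing. After $J$ repetitions we would have a flag of length at most $D$ with $J$ closings, so the process stops earlier. □

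We now take the linear rules $(-1)^{u^\top x}$, which satisfy (4) with $k=d$. Put $h=A_0\log q-1$. Admissibility and (2) give $\phi_m\le2^{d-h}$. Write $x_S=\sum_{i\in S}x_i$.

**Lemma 4 (Sparse spectrum near capacity).** *There is $\zeta_3>0$, independent of $A_0$ and $A_1$, such that the following holds for every sufficiently large fixed $A_0$, with probability $1-2^{-\Omega(d)}$. For every admissible $(n,w)$ and every $Q,y,m$, there is a set $\Sigma\subseteq\mathbb F_2^d$ of density at most $2^{-\zeta_3d}$ such that*

$$|t_m(S)|\le(n+1)2^{1-h/5}\qquad\text{whenever }x_S\notin\Sigma.$$

*The set $\Sigma$ depends on the pool only through $x_1,\dots,x_m$.*

*Proof.* **Candidate lists.** Let $\mathbf A$ have rows $x_1,\dots,x_m$. For $0\le j\le m$, let $\mathcal S$ be the Hamming sphere of radius $j$ around the first $m$ labels, read as bits. Define

$$\mathcal L=\{u:\mathbf Au\in\mathcal S\},\qquad \widehat{\mathcal L}(z)=\sum_{u\in\mathcal L}(-1)^{u^\top z},\qquad \pi=2^{-m}\tbinom mj.$$

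Let $2^{d-H}$ be the value of $\phi_m$ on vectors with $j$ minus signs. Then $H\ge h$. Since $\phi_m$ is a density, also $2^d\pi\le2^H$. We will prove that, for uniform $z$,

$$\mathbb P_z\big(|\widehat{\mathcal L}(z)|>2^{1+0.8H}\big)\le2^{-2\zeta_3d}.\tag{7}$$

This suffices. Let $\Sigma$ be the union over $j$ of the exceptional sets in (7). By symmetry of $\phi_{m,S}$, the quantity $|t_m(S)|$ is at most the sum over $j$ of $2^{-H}|\widehat{\mathcal L}(x_S)|$.

**Constants.** Suppose $H\le\zeta d$ for a sufficiently small constant $\zeta\le1/2$. The second bound in (2) then forces $m\ge(1+\zeta_1)d$ for a constant $\zeta_1>0$. Also $\pi\le2^{-d/2}$, which keeps $j/m$ a constant distance from $1/2$.

Choose $0<\gamma<1/2$ with $(1+\zeta_1)(1-h_2(\gamma))\ge1+\zeta_1/2$. Call $v$ *light* if $\mathbf Av$ has weight below $\gamma m$. A point of $\mathcal S$ remains in $\mathcal S$ after adding a word $\omega$ only if exactly half of the support of $\omega$ lies among its $j$ disagreements. Hoeffding's inequality for sampling without replacement gives a constant $0<\zeta_2\le1$ with

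$$|\mathcal S\cap(\mathcal S+\omega)|\le2^{-\zeta_2d}|\mathcal S|\qquad\text{whenever }|\omega|\ge\gamma m.\tag{8}$$

Put $\zeta_0=\min(\zeta,\zeta_2/22)$.

There are at most $q^{6cd}$ choices of $(n,w,Q,y,m,j)$. Choose $K=\lceil A_2\log q\rceil$, with a constant $A_2$ large enough that

$$q^{6cd}\le2^{\min(1/10,\ \zeta_1/4)\,dK}.$$

For every value of $H$, set

$$D=\lceil dK/H\rceil,\qquad J=\lceil10K/\zeta_2\rceil.$$

Recall that $K=o(d)$ and $H\ge h$. Taking $A_0$ large ensures

$$K+D\le\zeta_2d/2,\qquad 2^K(1+3^JD)\le2^{H/5},\qquad D4^K\le2^{H/10}.\tag{9}$$

**Three properties of the pool.** The images under $\mathbf A$ of linearly independent vectors are independent and uniform. Each failure probability below is small enough for a union bound over all $q^{6cd}$ choices.

(i) *The list $\mathcal L$ contains at most $2^{1.2HD}$ ordered independent $D$-tuples.* Their expected number is at most $(2^d\pi)^D\le2^{HD}$. The failure probability is therefore at most $2^{-dK/5}$.

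(ii) *If $H<\zeta_0d$, the span $F_0$ of the light vectors has dimension below $K$.* A fixed nonzero vector is light with probability at most $2^{-(1+\zeta_1/2)d}$. The expected number of independent $K$-tuples of light vectors is thus at most $2^{-\zeta_1dK/2}$.

(iii) *If $H<\zeta_0d$, let $X$ be the set of nonzero images of $\mathcal L$ in $\mathbb F_2^d/F_0$. Every flag in $X$ of length at most $D$ has fewer than $J$ closings.*

To prove (iii), assume (ii). A violating flag lifts to $u_1,\dots,u_{D'}\in\mathcal L$, which are independent together with a basis of $F_0$. At a closing step $i$, we have $u_i+v\in\mathcal L$ for some

$$v\in\big(F_0+\operatorname{span}(u_1,\dots,u_{i-1})\big)\setminus F_0.$$

This $v$ is not light.

Fix candidate vectors for the basis and the flag, and expose their images in order. Each condition $u_i\in\mathcal L$ has conditional probability $\pi$. At a prescribed closing step, we also require $u_i+v\in\mathcal L$ for a non-light $v$ in the span already exposed. By (8) and (9), the two conditions together have conditional probability at most

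$$\pi\,2^{K+D-\zeta_2d}\le\pi\,2^{-\zeta_2d/2}.$$

Sum over the basis, the flag, its length, and its closing steps. Since $HD\le2dK$, the failure probability is at most

$$2^{dK}\cdot2^{HD}\cdot D2^D\cdot2^{-\zeta_2dJ/2}\le2^{4dK-5dK}=2^{-dK}.$$

**List size.** Assume (i) to (iii). Every subspace of dimension at most $D$ contains at most $2^{H/5}$ elements of $\mathcal L$. For $H\ge\zeta_0d$, this holds because $D=o(d)$. For $H<\zeta_0d$, it follows from Lemma 3(a), the bound $|F_0|\le2^K$, and (9).

If $|\mathcal L|>2^{H/5}$, choosing elements successively therefore produces at least $(|\mathcal L|-2^{H/5})^D$ independent tuples. By (i),

$$|\mathcal L|\le2^{1.2H}+2^{H/5}\le2^{1.3H}.$$

**Fourier tails.** If $H\ge\zeta_0d$, then $\mathbb E_z\widehat{\mathcal L}(z)^2=|\mathcal L|$ bounds the probability in (7) by $2^{-0.3\zeta_0d}$.

Otherwise $D/J\ge\zeta_2d/(11H)\ge2$. Let $s$ be the largest even integer at most $D/J$, so that $Hs\ge\zeta_2d/22$. Let $F\supseteq F_0$ be the preimage of the subspace from Lemma 3(b). By Lemma 3(a) and (9), the elements of $\mathcal L\cap F$ contribute at most $2^{H/5}$ to $|\widehat{\mathcal L}(z)|$.

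Group the other elements by their cosets of $F_0$, and condition on all values $v^\top z$ for $v\in F$. Their contribution is now a weighted sum of $s$-wise independent fair signs, with weights at most $2^K$ in absolute value. By Khintchine's inequality and (9), its $s$th moment is at most

$$\big(s\,4^K|\mathcal L|\big)^{s/2}\le2^{0.7Hs}.$$

Its absolute value exceeds $2^{0.8H}$ with probability at most $2^{-0.1Hs}\le2^{-\zeta_2d/220}$. This proves (7) with $2\zeta_3=\min(0.3\zeta_0,\zeta_2/220)$. □

### 5.4 Completing the Uniform Bound

*Proof of Theorem 2.* The affine likelihood at $y$ is the average of the linear likelihoods at $y$ and $-y$. It is therefore enough to treat linear rules.

Take $\ell=\lfloor\zeta_3d/2\rfloor$ and $\tau=(n+1)2^{1-h/5}$. Fix $(n,w,Q,y,m,m',S')$ as in Lemma 2, and condition on the points outside positions $(m,m']$. This fixes $\Sigma$ and $x_{S'}$.

If $R_1,\dots,R_{K'}\subseteq(m,m']$ have linearly independent indicator vectors, the sums $x_{R_i}+x_{S'}$ are independent and uniform. When $\Sigma$ has density at most $2^{-\zeta_3d}$, the probability that some such family has all its sums in $\Sigma$ is at most

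$$\big(2^\ell2^{-\zeta_3d}\big)^{K'}\le2^{-\zeta_3dK'/2}.$$

There are again at most $q^{6cd}$ choices to cover, so $K'=\lceil14c(\log q)/\zeta_3\rceil$ suffices. The sets $R$ with $x_{R\cup S'}\in\Sigma$ then span fewer than $K'$ dimensions. By Lemma 4, the hypothesis of Lemma 2 holds with $M_0=2^{K'}$.

Consequently $M\le q^{A_3}$, for a constant $A_3$ independent of $A_0$ and $A_1$. Choose these two constants large enough that $2nM\tau$ and $M(1-\epsilon)^{\gamma_0d}$ are at most $r^{-2}$. The term $M2^{-d/4}$ is exponentially small. Equation (6), with $m_0=n$, proves the theorem. □

## 6 Discussion and Conclusion

Under fixed positive noise, a uniform pool of size between $r^A$ and $2^{ar/\log r}$ saves $\Theta(\log q)$ labels in affine testing. On polynomial pools, this changes neither the limiting power curve nor the limiting two-region risk. Thus the benefit of the prescribed subcube in Anonymous (2027) cannot be recovered from a random pool of the same size anywhere in $c\le\lambda\le2c$.

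We have not determined the constant multiplying $\log q$. For general orthogonal families we prove only the first-order threshold, because Lemma 4 uses linearity. All results assume independent flips at a known rate and one label per pool entry. They concern label counts and make no claim about running time.

# Technical Appendices

## A Proof of the Label Comparison

For a rule with $v$ disagreements among $n$ labels, the log-likelihood ratio against fair labels is

$$\sigma_n(v)=n+v\log\eta+(n-v)\log(1-\eta).$$

Let $S_n$ be its value at the true rule. Under any policy, $S_n$ is a sum of $n$ independent bounded increments, each at most one, with mean $C$ and variance $V$. Put $\Psi(n,u)=\mathbb P(S_n\ge r-u)$.

**Converse.** Let $r\le n\le2cr$, and let $w$ count the primary flips. With probability $1-O(1/r)$, we have $|w-\eta'n|\le\sqrt{n\ln r}$ and there are $O(\log q)$ secondary flips. On this event, $\eta n/2\le w\le n/2$ and

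$$S_n=\sigma_n(w)+O(\log q)=n\big(1-h_2(w/n)\big)+O(\log q)=n-\log\tbinom nw+O(\log q).$$

The middle equality holds because $\sigma_n(w)$ differs from the entropy expression by $O((w-\eta n)^2/n)$, and $\eta-\eta'=O(\epsilon)$.

For a large constant $A_4$, the inequality $S_n<r-A_4\log q$ therefore implies admissibility on this event. Conditioning on $w$ and applying Theorem 2 gives

$$\mathrm{Adv}(n,q)\le\Psi(n,A_4\log q)+O(1/r).\tag{10}$$

This extends to $n<r$ by monotonicity, since the right side is $O(1/r)$ at $n=r$. For $n>2cr$ it holds because $\Psi(n,0)=1-O(1/r)$.

**Tests.** Accept the affine model if some rule has log-likelihood ratio at least $r+\log r$. Under fair labels, each likelihood ratio has mean one. A union bound limits false acceptance to $1/r$, so

$$\mathrm{Adv}_0(n)\ge\Psi(n,-\log r)-1/r.\tag{11}$$

Now let $j=\lfloor\frac13\log q\rfloor$. With probability $1-O(1/r)$, at least $2cr$ pool points have their first $j$ coordinates equal to zero. The affine rules have at most $2^{r-j}$ restrictions to these points. For $n\le2cr$, the same test with threshold $r-j+\log r$ gives

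$$\mathrm{Adv}(n,q)\ge\Psi(n,j-\log r)-O(1/r).\tag{12}$$

For larger $n$, (11) already gives advantage $1-O(1/r)$.

**Converting bits into labels.** For a large constant $A$, Hoeffding's inequality shows that $\lceil A\log q\rceil$ further increments sum to at least $A_4\log q+\log r$, except with probability $1/r$. Equations (10) and (11) give the upper bound in Theorem 1.

For the lower bound, put $t=\lfloor\frac16\log q\rfloor$ and assume $n\le2cr$. Apply (10) with pool size $r^2$, and use $S_{n+t}\le S_n+t$:

$$\mathrm{Adv}_0(n+t)\le\Psi(n,2A_4\log r+t)+O(1/r).$$

If $q\ge r^A$ and $A$ is large, then $2A_4\log r+t\le j-\log r$. Equation (12) completes the comparison.

Finally, the central limit theorem near $n=cr$ and Chebyshev's inequality elsewhere give $\Psi(n,u)=\psi(n)+o(1)$, uniformly in $n$, whenever $u=o(\sqrt r)$. Together with (10) and (11), this proves the last assertion of Theorem 1. □

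## B Proof of the Optimal-Risk Result

**Attainment.** Query the first $n_i$ pool points of region $i$. Accept a rule there if its log-likelihood ratio is at least $r+\log r$. The true rule of an affine region is accepted with probability $\psi(n_i)+o(1)$.

Every incorrect rule has expected likelihood ratio at most one. In a fair region this is immediate. In the affine region, a rule with the wrong slope has independent fair agreement signs. The complementary rule has expected ratio $(4\eta(1-\eta))^{n_i}$. Hence some incorrect rule is accepted with probability at most $2/r$.

Predict with the accepted noisy rule when it is unique, and with $1/2$ elsewhere. Optimizing $(n_1,n_2)$ given $W$ attains the risk in Theorem 3 with a fixed design.

**A cutoff determined by the noise.** For the converse, fix $W$ and a policy, and suppose region $i$ is affine. Assign noise to its queries in order from an independent sequence. Let $n^+=\lceil cr+r^{3/5}\rceil$, and let $w$ count primary flips among the first $n^+$ terms.

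Choose $\Delta=o(\sqrt r)$ with $\Delta/(\log q+r^{1/3})\to\infty$. Let $T$ be the largest integer at most $n^+$ satisfying

$$T\big(1-h_2(w/n^+)\big)\le r-\Delta.$$

Here $\eta-\eta'=o(r^{-1/2})$. By the delta method, $(TC-r)/\sqrt{crV}$ converges to a standard normal variable. Thus

$$\mathbb P(T<n)=\psi(n)+o(1)\qquad\text{uniformly in }n.\tag{13}$$

With probability $1-o(1)$, we have $n^+-T\le2r^{3/5}$. Given such a $w$, the number $w_T$ of primary flips among the first $T$ terms is hypergeometric, with mean $Tw/n^+$ and variance at most $2r^{3/5}$. Consequently, with probability $1-o(1)$,

$$T-\log\tbinom T{w_T}\le r-\Delta+O(r^{1/3}),$$

and $(T,w_T)$ is admissible. Given $(w,w_T)$, the first $T$ noise terms have the density of Section 3.2.

**Probability of crossing the cutoff.** Let $\mathbb P_0$ be the law under which both regions are fair, and let $n_i$ now denote the terminal count in region $i$. Stop the policy at termination or just before its $(T+1)$st label in that region. The other region supplies only independent randomness. Given an admissible $(T,w_T)$, Theorem 2 shows that the stopped transcript is within $o(1)$ of its law under $\mathbb P_0$. Averaging and using (13),

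$$\mathbb P(n_i>T)=\mathbb E_0\,\psi(n_i)+o(1).\tag{14}$$

**Prediction below the cutoff.** After acquisition, reveal the affine region and $w$ to the predictor. This can only reduce Bayes risk. Let $\varpi$ be the resulting parameter posterior, and put $M_x=\sum_{\theta'}\varpi_{\theta'}f_{\theta'}(x)$.

An unqueried affine label has conditional Brier risk $(1-(1-2\eta)^2M_x^2)/4$. Distinct affine rules have correlation $0$ or $-1$, so $\mathbb E_xM_x^2\le\sum_{\theta'}\varpi_{\theta'}^2$. Queried points form a vanishing fraction of the population. The risk is therefore at least

$$\frac14-g\,\mathbb E\sum_{\theta'}\varpi_{\theta'}^2-o(1)=\frac14-g\,\mathbb E\varpi_\theta-o(1),$$

where $\theta$ is the true parameter.

Condition on $w$ and an admissible $w_T$. By (2), the joint law of $\theta$ and the stopped transcript has density at most $2^rq^{-A_0}$ relative to the reference law. Under that law, $\theta$ is uniform and independent of the transcript. Hence $\mathbf 1\{n_i\le T\}\varpi_\theta$ has reference mean at most $2^{-r}$, and true conditional mean at most $q^{-A_0}$. With (14), this gives

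$$\mathbb E\varpi_\theta\le\mathbb E_0\,\psi(n_i)+o(1).$$

Now average over the affine region. The law $\mathbb P_0$ is the same in both cases, so the risk is at least

$$\frac14-g\,\mathbb E_0\big[p\,\psi(n_1)+(1-p)\,\psi(n_2)\big]-o(1).$$

The error is uniform in the policy and in $W$, and $n_1+n_2=b$. This proves the adaptive lower bound. Two-batch acquisition lies between the fixed and adaptive classes, which completes Theorem 3. □

## C Proof for Orthogonal Families

Constants in this appendix may also depend on $\xi$. By monotonicity, take $n=\lfloor(1-\xi)ck\rfloor$, and put $h=\xi k/2$. Choose a sufficiently small constant $\epsilon$. With probability $1-o(1)$, the primary count then satisfies

$$\eta n/2\le w\le n/2,\qquad 2^n\big/\tbinom nw\le2^{k-h}.$$

We bound $L(Q,y)$ uniformly for these counts. Set $\tau=2^{-h/8}$ and $\ell=\lfloor h/8\rfloor$.

Fix $(w,Q,y,m,m',S')$ as in Lemma 2, and consider the family

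$$\mathcal F=\{R\subseteq(m,m']:|t_m(R\cup S')|>\tau\}.$$

If $\mathcal F$ shatters a set $I$ of size $K$, it contains sets $R_i$ with $R_i\cap I=\{i\}$ for every $i\in I$. Fix candidates for these sets, and condition on all points outside $I$. Then

$$t_m(R_i\cup S')=\mathbb E_\theta[G_i(\theta)f_\theta(x_i)],$$

where $G_i$ is determined by the conditioning. By (2) and $|\phi_{m,S}|\le\phi_m$,

$$\mathbb E_\theta G_i^2\le2^{k-h}\,t_m(\varnothing).$$

The event $t_m(\varnothing)\le2$ is also determined by the conditioning. On that event, (4) shows that the conditions $R_i\in\mathcal F$ are independent and each has probability at most $2^{1-h}\tau^{-2}$. The probability that $t_m(\varnothing)\le2$ and $\mathcal F$ shatters some $K$-set is therefore at most

$$\big(\ell\,2^\ell\,2^{1-h}\tau^{-2}\big)^K\le2^{-hK/3}.$$

Taking $K$ to be a large multiple of $\log q$ covers all of the at most $q^{6ck}$ choices. By the Sauer–Shelah lemma, with probability $1-o(1)$ we have $|\mathcal F|\le M_0=(\ell+1)^K$ whenever $t_m(\varnothing)\le2$.

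The resulting $M$ is $k^{O(\log q)}\le2^{O(ak)}$. For small $a$, the right side of (6) is thus $o(1)$. Starting from $t_0(\varnothing)=1$, apply Lemma 2 successively with $m_0=1,\dots,n$. Each application supplies the bound $t_{m_0}(\varnothing)\le2$ needed by the later ones. We obtain $L(Q,y)=1+o(1)$ for all $Q$ and $y$, which proves the converse in Theorem 4.

For attainment, let $N$ be the family size. Accept if some rule has log-likelihood ratio at least $\log N+\log k$. False acceptance has probability at most $1/k$. With $\lceil(1+\xi)ck\rceil$ labels and $\log N\le(1+o(1))k$, the true rule passes with probability $1-o(1)$. □

## D Necessity of the Pool-Size Restriction

We apply the disjoint-check test of Anonymous (2027, Appendix D.6) to a larger pool. Let $s=\Theta(\log r)$ be the largest even integer with $(1-2\eta)^s\ge r^{-1/4}$. Form $\lceil r^{3/4}\rceil$ groups, each consisting of $s$ cells of $\lceil(r^22^d)^{1/s}\rceil$ pool points. This pool has $\log q=\Theta(r/\log r)$.

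Within a group, the sums obtained by taking one point from each cell are uniform and pairwise independent. By Chebyshev's inequality, some sum is zero except with probability $r^{-2}$. Query one such selection in each group.

The resulting label products are independent. Their mean is at least $r^{-1/4}$ under the affine law and zero under the reference law. Their average gives advantage $1-o(1)$ with $O(r^{3/4}\log r)$ labels. Passive testing with $O(\log q)$ additional labels still has advantage $o(1)$. The upper bound in Theorem 1 therefore fails once $a$ is a sufficiently large constant.
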